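# Causality and the Phase of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what causality imposes on the nonlinear system phase that Chen, Zhao, Chen, Khong and Qiu defined through the Hilbert transform. First, an interval of length at most $\pi$ is the phase of a nonzero causal stable system if and only if it contains an integer multiple of $\pi$. No continuity or time invariance is assumed. Pure lead and pure lag are thus impossible, and in the multiplier-free small phase condition no controller has better margins than a constant gain of the right sign. Second, we prove a nonlinear Kramers–Kronig theorem: the reactive energy determines a causal, uniformly continuous system up to a constant symmetric matrix. This covers all incrementally stable systems. Third, the last conclusion fails under mere continuity. Every positive continuous function on $[0,\infty]$ is the sinusoidal steady-state gain of a causal, stable, continuous, time-varying scalar system whose phase is exactly zero.

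**Index Terms.** Nonlinear system phase, causality, Kramers–Kronig relations, gain-phase relation, Hilbert transform, small phase theorem.

## I. Introduction

For a causal linear time-invariant (LTI) system, gain and phase cannot be assigned independently. The Kramers–Kronig relations recover the real part of the frequency response from its imaginary part, and Bode's relation ties the phase to the slope of the gain [1], [2]. In particular, a stable scalar LTI system of zero phase is a constant gain. The hope of escaping such constraints has long motivated nonlinear elements, from the Clegg integrator [3] to recent reset compensators [4], whose phase is measured by describing functions.

Chen, Zhao, Chen, Khong and Qiu [5] introduced a phase for nonlinear systems that accounts for all finite-energy inputs. It is the sector swept out by a complex number whose two parts are the real and the reactive energy. They proved a small phase theorem and suggested using it for lead-lag compensation, for instance with a controller of phase $[2\pi/5,4\pi/5]$. This possibility is listed in [6, Table I] as an advantage of the phase over the singular angle. The wish to tell lead from lag also underlies the signed scaled graph of [7]. To our knowledge, it has not been asked which phases a causal nonlinear system can have, or how much of the system its reactive energy determines.

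This paper answers both questions. We show that the phase of every nonzero causal semi-sectorial system contains a multiple of $\pi$, and that this is the only restriction. Hence the controller just mentioned does not exist, even among discontinuous time-varying systems.

We then show that two causal, uniformly continuous systems with the same reactive energy differ by a constant symmetric matrix. Earlier extensions of the Kramers–Kronig relations treat the kernels of a Volterra expansion order by order [8], or concern linear time-varying media [9]. Our result needs neither an expansion nor linearity. Uniform continuity cannot be weakened to continuity: we construct continuous zero-phase systems with any prescribed positive continuous gain curve, including low-pass ones.

The paper is organized as follows. Section II recalls the phase and introduces the half-order integral. Section III characterizes the realizable sectors. Section IV presents the Kramers–Kronig theorem, and Section V constructs zero-phase systems. Section VI relates the arguments to earlier work, and Section VII concludes. All proofs are collected in the Appendix.

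## II. Preliminaries and Motivations

### A. Signals, Systems and Phase

Let $\mathcal L_2$ be the space of square-integrable $\mathbb R^n$-valued signals on $\mathbb R$. For an interval $I$, let $\mathcal L_2(I)$ consist of those that vanish outside $I$. The truncation $\Gamma_T$ multiplies a signal by the indicator of $(-\infty,T]$. Complex inner products are conjugate-linear in the first argument.

A *system* is a map $P:\mathcal L_2[0,\infty)\to\mathcal L_2[0,\infty)$ with $P0=0$ that is **causal**, meaning that $\Gamma_TP=\Gamma_TP\Gamma_T$ for all $T\ge0$. Causality extends it uniquely to locally square-integrable inputs. It is *stable* if $\|P\|:=\sup_{u\neq0}\|Pu\|_2/\|u\|_2<\infty$, and *incrementally stable* if it is globally Lipschitz. Continuity and uniform continuity refer to the norm of $\mathcal L_2[0,\infty)$ and are required on the whole space.

The Hilbert transform $H$ is convolution with $1/(\pi t)$, or equivalently the Fourier multiplier $-j\operatorname{sgn}\omega$. It satisfies $H^*=-H$ and $H^2=-I$. With the analytic signal $u_a=(u+jHu)/2$, we have

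$$
2\langle u_a,y\rangle=\langle u,y\rangle+j\langle u,Hy\rangle. \tag{1}
$$

Following [5], we call $\langle u,y\rangle$ the *real energy* and $\langle u,Hy\rangle$ the *reactive energy*. A stable system is *semi-sectorial* if its angular numerical range

$$
W'(P):=\{\langle u_a,Pu\rangle \mid u\in\mathcal L_2[0,\infty)\}
$$

lies in a closed half-plane whose boundary passes through the origin. For $P\ne0$, the *phase* $\Phi(P)=[\underline\phi(P),\overline\phi(P)]$ is then a smallest closed interval that contains, modulo $2\pi$, the angles of the nonzero points of $W'(P)$. Its midpoint is taken in $(-\pi,\pi]$, and its length is the *phase spread*. A stable system is *sectorial* if, for some $\gamma\in[-\pi,\pi]$ and $\epsilon>0$,

$$
\operatorname{Re}\big(e^{j\gamma}\langle u_a,Pu\rangle\big)\ge\epsilon\|Pu\|_2^2,\qquad\forall u\in\mathcal L_2[0,\infty). \tag{2}
$$

Without causality, pure lead is easy to obtain. The bounded map $u\mapsto y=-(I-\Gamma_0)Hu$ has real energy $0$ and reactive energy $\|y\|_2^2$, so its phase would be $\{\pi/2\}$.

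### B. The Half-Order Integral

The reactive energy is nonlocal in time. It becomes local after both signals are passed through the half-order integral

$$
(Ju)(t):=\int_0^t\frac{u(s)}{\sqrt{\pi(t-s)}}\,ds .
$$

For a locally square-integrable signal $U$ that vanishes on $(-\infty,0)$, define two functions on the half-plane $\{s<t\}$ by

$$
\Delta U(t,s):=\frac{U(t)-U(s)}{\sqrt\pi\,(t-s)},\qquad
RU(t,s):=\frac{|U(s)|\log(t/s)}{\sqrt\pi\,(t-s)},
$$

with $RU:=0$ for $s\le0$. Let $\mathcal D$ be the space of such signals for which $\|U\|_{\mathcal D}:=\|\Delta U\|_2$ is finite. Let $\mathcal T$ denote the smooth signals with compact support in $(0,\infty)$. The next lemma gathers standard facts about this Sobolev space of order one half; compare [10], [11].

**Lemma 1.** The following statements are true.

(a) $\mathcal D$ is a Hilbert space in which $\mathcal T$ is dense, and

$$
\int_0^\infty\frac{|U(t)|^2}{t}\,dt\le\pi\|U\|_{\mathcal D}^2,\qquad \|RU\|_2\le2\|U\|_{\mathcal D}. \tag{3}
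$$

(b) $J$ is unitary from $\mathcal L_2[0,\infty)$ onto $\mathcal D$. Both $J$ and $J^{-1}$ are causal.

(c) If $U=Ju\in\mathcal T$ and $Y=Jy\in\mathcal D$, then

$$
\langle u,Hy\rangle=\int_0^\infty\dot U(t)^TY(t)\,dt. \tag{4}
$$

(d) For all $t_0,\epsilon>0$, there is a scalar $\eta\in\mathcal T$ that equals $1$ near $t_0$ and satisfies $\|\eta\|_{\mathcal D}\le\epsilon$.

By (3), convergence in $\mathcal D$ implies local $\mathcal L_2$ convergence. Also, an element of $\mathcal D$ that is constant on some $(T,\infty)$ must vanish there.

## III. Realizable Phase Sectors

We now state the first main result, which holds in every dimension $n$.

**Theorem 1 (Realizable phases).**

(a) Suppose that a system $P$ satisfies, for some $c>0$,

$$
\langle Hu,Pu\rangle\ge c\,|\langle u,Pu\rangle|,\qquad\forall u\in\mathcal L_2[0,\infty). \tag{5}
$$

Then $P=0$.

(b) Let $\alpha\le\beta\le\alpha+\pi$. The interval $[\alpha,\beta]$ is, modulo $2\pi$, the phase of a nonzero semi-sectorial system if and only if it contains an integer multiple of $\pi$. In that case the system can be chosen LTI, possibly with an irrational transfer function.

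Statement (a) does not even assume a finite gain. Its proof tests (5) on two inputs that agree up to a certain time and then branch. They are chosen so that all the output after an earlier time $T$ cancels when the two inequalities are added. This choice leaves $n$ parameters free, and varying them forces the output before $T$ to satisfy $n$ linear equations. As $T$ varies, only the zero output satisfies them all.

Applying statement (a) to a difference of two systems gives the following consequence.

**Corollary 1.** If two systems satisfy $\langle u_a,P_1u\rangle=\langle u_a,P_2u\rangle$ for all $u\in\mathcal L_2[0,\infty)$, then $P_1=P_2$.

In particular, $W'(P)\ne\{0\}$ whenever $P\neq0$, as the definition of phase requires.

### A. An Application to Lead-Lag Compensation

The small phase condition of [5, Theorem 1] for the feedback interconnection of $P$ and $C$ reads

$$
\Phi(P)+\Phi(C)\subset(-\pi,\pi). \tag{6}
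$$

**Corollary 2.** If nonzero semi-sectorial systems $P$ and $C$ satisfy (6), then there is a sign $\varsigma\in\{1,-1\}$ such that $\Phi(\varsigma P)\subseteq\Phi(P)+\Phi(C)$.

Thus the pair $(\varsigma P,I)$ also satisfies (6), with both margins at least as large as those of $(P,C)$.

**Example 1.** In [5, Section IV], a plant of phase $[-4\pi/3,-2\pi/3]$ is paired with a compensator of phase $[2\pi/5,4\pi/5]$. By Theorem 1, no causal stable system has the latter phase. A change of sign suffices instead, because $\Phi(-P)=[-\pi/3,\pi/3]$.

Corollary 2 does not contradict the small phase theorem. Nor does it concern lead over a limited frequency band, which belongs to the multiplier version [5, Theorem 2].

### B. The Upper and Lower Half-Planes

A phase can be contained in $[-\pi,0]$, as $1/(s+1)$ shows. The corresponding half-plane inequality, however, can never hold with the strictness required in (2).

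**Proposition 1.** Suppose that a system satisfies $\langle Hu,Pu\rangle\ge\epsilon\|Pu\|_2^2$ for some $\epsilon>0$ and all $u\in\mathcal L_2[0,\infty)$. Then $P=0$. Consequently, no nonzero system satisfies (2) with $\gamma=\pm\pi/2$.

For $\epsilon=1/2$, the hypothesis says that $\|Hu-Pu\|_2\le\|Hu\|_2$. Hence every nonzero causal approximation of the Hilbert transform, linear or not, is strictly worse than the zero approximation on some input.

## IV. A Nonlinear Kramers–Kronig Theorem

By Corollary 1, the two energies together determine a system. For LTI systems, the Kramers–Kronig relations say that the reactive energy alone almost does. The second main result removes both linearity and time invariance from that uniqueness statement.

**Theorem 2 (Nonlinear Kramers–Kronig theorem).** Let $P_1$ and $P_2$ be uniformly continuous systems, for example incrementally stable ones. Then

$$
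\langle u,HP_1u\rangle=\langle u,HP_2u\rangle,\qquad\forall u\in\mathcal L_2[0,\infty),
$$

if and only if there is a constant matrix $K=K^T\in\mathbb R^{n\times n}$ such that $P_1u-P_2u=Ku$ for all $u$.

The hypothesis provides one scalar equation per input, and polarization is not available for nonlinear maps. The proof relies instead on Lemma 1(d): the value of $Ju$ near a given instant can be moved anywhere with arbitrarily little input energy.

**Corollary 3.** A nonzero, uniformly continuous, semi-sectorial system has phase spread zero if and only if it is a constant symmetric matrix that is positive or negative semi-definite.

## V. Zero-Phase Nonlinear Systems

We now show that Theorem 2 and Corollary 3 fail for systems that are merely continuous. In this section $n=1$. By (4), the reactive energy is the signed area $\int Y\,dU$, and the following proposition turns this observation into a construction.

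**Proposition 2.** Let $0\le2\mu<a\le b$. Let $Q$ be a causal map from $\mathcal D$ to the locally square-integrable signals that vanish on $(-\infty,0)$. Assume that:

1. for each $U\in\mathcal D$, we have $\Delta(QU)=\vartheta\,\Delta U+r$ with functions satisfying $a\le\vartheta\le b$ and $|r|\le\mu RU$;
2. if $U_m\to U$ in $\mathcal D$, then $QU_m\to QU$ locally in $\mathcal L_2$;
3. $\int_0^\infty\dot U\,QU\,dt=0$ for all $U\in\mathcal T$.

Then $P=J^{-1}QJ$ is a continuous system with

$$
\|P\|\le b+2\mu,\qquad \langle u,Pu\rangle\ge(a-2\mu)\|u\|_2^2,\qquad \Phi(P)=\{0\}.
$$

**Example 2.** Let $h:\mathbb R\to\mathbb R$ satisfy $h(0)=0$ and have all its difference quotients in $[a,b]$, with $a>0$. Then $QU=h(U)$ meets the three conditions with $\mu=0$. The third holds because $h(U)\dot U$ is the derivative of $\int_0^Uh$. Therefore

$$
u\mapsto J^{-1}h(Ju)
$$

is a time-invariant, continuous, sectorial system of phase $\{0\}$. It is nonlinear whenever $h$ is.

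The slope of $h$ on one half-line can also be changed while $U$ lies on the other, without creating any area. This gives enough freedom to shape the gain as a function of frequency.

**Theorem 3 (Zero phase with prescribed gain).** Let $g:[0,\infty]\to(0,\infty)$ be continuous. There is a continuous sectorial scalar system $P$, in general nonlinear and time-varying, such that $\Phi(P)=\{0\}$ and

$$
\lim_{T\to\infty}\frac1T\int_0^T|(Pu)(t)-g(\omega)u(t)|^2\,dt=0 \tag{7}
$$

for every input $u(t)=A\sin(\omega t+\varphi)$, $t\ge0$, with $\omega>0$ and $A,\varphi\in\mathbb R$.

The system is explicit. Put $a=\min g$ and $b=\max g$, and let $G$ be the LTI system $1/(s+1)$. Write $U=Ju$ and $U^\pm=\max\{\pm U,0\}$. Then $P$ is given by

$$
\begin{aligned}
\nu(t)&=\frac{\|\Gamma_tGu\|_2^2}{1+\|\Gamma_tu\|_2^2},\qquad \kappa(t)=g\Big(\sqrt{1/\nu(t)-1}\Big),\\
\dot k_\pm&=\frac{a\min\{U^\mp,1\}}{4b(1+t)}\,(\kappa-k_\pm),\qquad k_\pm(0)=a,\\
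Pu&=J^{-1}\big(k_+U^+-k_-U^-\big),
\end{aligned}\tag{8}
$$

where $\kappa=g(\infty)$ when $\nu=0$.

The limit (7) is a steady-state property, and the adaptation in (8) is slow. The identity $\Phi(P)=\{0\}$ is exact: the reactive energy vanishes for every finite-energy input, transients included. By Corollary 3, no uniformly continuous system has both properties unless $g$ is constant.

## VI. Connections to Existing Notions

### A. Counterclockwise Dynamics and Half-Order Derivatives

Identity (4) shows that, after half-order integration, the reactive energy is the signed area on which Angeli's counterclockwise dynamics is based [12]. The underlying factorization of $d/dt$ into half-order derivatives and a Hilbert transform is a known device in parabolic equations [10], [11]. Step 3 in the proof of Theorem 2 is akin to the degeneracy of Lipschitz superposition operators on spaces of smooth functions [13]. Here the operator may have arbitrary memory, and we must first prove that it has none.

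### B. Multipliers and the Nehari Problem

The first step in the proof of Theorem 1 turns an infinite-horizon quadratic constraint into a finite-horizon one by choosing the future input, in the spirit of hard factorizations [14]. The logarithmic change of time and the use of a winding number come from the theory of singular integral equations [15]. The new observation is that two finite-horizon multipliers, each of winding number zero, can have a sum of nonzero winding number, and that such a sum rules out every nonzero causal map.

For LTI systems, the case $\epsilon=1/2$ of Proposition 1 asserts uniqueness in a Nehari problem, a question governed by the criterion of Adamyan, Arov and Krein [16]. Proposition 1 gives uniqueness among all causal maps.

## VII. Conclusion

Causality forces the nonlinear system phase to contain a multiple of $\pi$, so nonlinear systems realize exactly the same sectors as LTI systems. Under uniform continuity, the reactive energy determines a system up to a constant symmetric matrix. Under continuity alone, zero phase is compatible with any positive continuous steady-state gain curve.

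Two questions remain open here. One is to characterize the realizable sectors for the multiplier-based phases of [5]. The other is whether the function $u\mapsto\angle\langle u_a,Pu\rangle$ determines an incrementally stable scalar system up to a positive factor. Corollary 3 settles the latter when this function is constant.

## Appendix

### Proof of Lemma 1

(a) Integrating $|\Delta U|^2$ over $s<0<t$ gives the first inequality in (3). Completeness then follows from Fatou's lemma. Since $\int_1^\infty(\log x)^2(x-1)^{-2}dx=\pi^2/3$,

$$
\|RU\|_2^2=\frac\pi3\int_0^\infty\frac{|U(s)|^2}{s}\,ds\le4\|U\|_{\mathcal D}^2 .
$$

For $U\in\mathcal L_2[0,\infty)$, Plancherel's theorem gives

$$
\|U\|_{\mathcal D}^2=\frac1{2\pi}\int_{-\infty}^\infty|\omega|\,|\hat U(j\omega)|^2d\omega. \tag{9}
$$

Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, and set $\chi_m(t)=\chi(m^{-1}\log t)$. For $U\in\mathcal D$ and $t>0$,

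$$
|\Delta(U-\chi_mU)|\le(1-\chi_m(t))|\Delta U|+m^{-1}\|\chi'\|_\infty RU .
$$

The right-hand side tends to zero in $\mathcal L_2$, so signals with compact support in $(0,\infty)$ are dense. By (9), mollification approximates these by elements of $\mathcal T$.

(b) The kernel of $J$ has Laplace transform $s^{-1/2}$. If $u\in\mathcal T$ has zero mean, then $s^{-1/2}\hat u(s)$ belongs to the Hardy space $\mathcal H_2$, and (9) gives $\|Ju\|_{\mathcal D}=\|u\|_2$. Such $u$ are dense in $\mathcal L_2[0,\infty)$, and $J$ is bounded on each $\mathcal L_2[0,T]$. Hence $J$ is an isometry into $\mathcal D$.

Its range contains every $U\in\mathcal T$, because $s^{1/2}\hat U(s)\in\mathcal H_2$. So $J$ is onto. Clearly $J$ is causal. Since $J^2$ is ordinary integration, $Ju=0$ on $[0,T]$ implies $u=0$ there.

(c) For $Y\in\mathcal T$, both sides equal $\frac1{2\pi}\int(-j\omega)\hat U^*\hat Y\,d\omega$. Both are continuous in $Y\in\mathcal D$.

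(d) Let $\zeta$ be smooth, compactly supported and equal to $1$ near $0$. As $\lambda\downarrow0$, the functions $\zeta((t-t_0)/\lambda)$ eventually lie in $\mathcal T$, have constant $\mathcal D$-norm, and tend to zero in $\mathcal L_2$. They therefore tend to zero weakly in $\mathcal D$. By Mazur's lemma, a finite convex combination of them has norm at most $\epsilon$, and it equals $1$ near $t_0$. ∎

### Proof of Theorem 1

(a) Fix $S>0$. Let $H_S$ be the operator $\Gamma_SH$ on $\mathcal L_2(-\infty,S)$. It is anti-self-adjoint, so $rI-H_S$ is invertible for every real $r\ne0$.

**Step 1: A finite-horizon inequality.**

Let $0<|r|\le c$ and $v\in\mathcal L_2[0,S)$. Set

$$
w=(rI-H_S)^{-1}v,\qquad u=(rI-H)w .
$$

Then $\Gamma_Su=v$, and in particular $u\in\mathcal L_2[0,\infty)$. Moreover, $(rI+H)u=(1+r^2)w$. By (5), $\langle(rI+H)u,Pu\rangle\ge0$. Since $w$ vanishes after $S$, causality gives $\langle w,Pv\rangle\ge0$.

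Choose $0<b<a<\min\{c,1\}$. Adding the cases $r=a$ and $r=-b$ yields

$$
\langle Lv,Pv\rangle\ge0,\qquad\forall v\in\mathcal L_2[0,S), \tag{10}
$$

where $L:=(aI-H_S)^{-1}-(bI+H_S)^{-1}$.

**Step 2: A factorization of $L$.**

The substitution $v\mapsto e^{-\tau/2}v(S-e^{-\tau})$ is unitary from $\mathcal L_2(-\infty,S)$ onto $\mathcal L_2$ and preserves the order of time. We use it to regard signals on $(-\infty,S)$ as functions of $\tau\in\mathbb R$. It turns $H_S$ into principal-value convolution with $1/(2\pi\sinh(\tau/2))$. The symbol of this convolution is

$$
-\frac j\pi\int_0^\infty\frac{\sin\xi\tau}{\sinh(\tau/2)}\,d\tau=-jk,\qquad k:=\tanh\pi\xi .
$$

Hence $L$ has the scalar symbol

$$
\ell(\xi)=\frac1{a+jk}-\frac1{b-jk}
=\frac{(a-b)(k^2-ab)-jk(a^2+b^2+2k^2)}{(a^2+k^2)(b^2+k^2)} .
$$

Define $\sigma>0$ by $\tanh\pi\sigma=\sqrt{ab}$. Let $B$ be the unitary operator with symbol $(j\xi-\sigma)/(j\xi+\sigma)$, and put $L_0=BL$. The real part of the symbol of $L_0$ is

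$$
\frac{(a-b)(k^2-ab)(\xi^2-\sigma^2)+2\sigma\xi k\,(a^2+b^2+2k^2)}{(a^2+k^2)(b^2+k^2)(\xi^2+\sigma^2)} .
$$

Both terms in the numerator are nonnegative. The first vanishes only at $\xi=\pm\sigma$, and the second only at $\xi=0$. The quotient also has a positive limit as $|\xi|\to\infty$. It is thus bounded below by some $\delta>0$, so that $\langle v,L_0v\rangle\ge\delta\|v\|_2^2$.

By the Lax–Milgram lemma, $L_0$ and its compression to each $\mathcal L_2(\tau_0,\infty)$ are invertible. All these operators act on real signals. Finally, $L=B^*L_0$, where

$$
(B^*z)(\tau)=z(\tau)-2\sigma\int_0^\infty e^{-\sigma r}z(\tau+r)\,dr. \tag{11}
$$

Choose a scalar $f$, supported in $\tau\ge0$, such that $L_0f=e^{-\sigma\tau}$ for $\tau>0$. By (11), the function $\psi:=Lf$ vanishes for $\tau>0$. It is nonzero, because $f\neq0$ and $L$ is invertible.

**Step 3: The output vanishes.**

Fix any input $u$, and let $y=\Gamma_SPu$, regarded as a function of $\tau$. We claim that

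$$
\int_{-\infty}^\infty\psi(\tau-\tau_0)\,y(\tau)\,d\tau=0,\qquad\forall\tau_0\in\mathbb R. \tag{12}
$$

Put $T=S-e^{-\tau_0}$. If $T\le0$, then $y=0$ for $\tau<\tau_0$ and the claim is immediate.

Otherwise, let $v_0=\Gamma_Tu$. By Step 2, there is $v_1$ supported in $\tau\ge\tau_0$ such that $L_0(v_0+v_1)=0$ for $\tau>\tau_0$. By (11), $L(v_0+v_1)$ vanishes there too. For $x\in\mathbb R^n$, set

$$
v=v_0+v_1+f(\cdot-\tau_0)\,x .
$$

In the original time variable, $v$ belongs to $\mathcal L_2[0,S)$ and agrees with $u$ before $T$. The signal $Lv$ vanishes after $T$, and $Pv=y$ before $T$. Therefore (10) becomes

$$
0\le\langle L(v_0+v_1),y\rangle+x^T\int_{-\infty}^\infty\psi(\tau-\tau_0)\,y(\tau)\,d\tau .
$$

As $x$ is arbitrary, (12) follows.

Taking Fourier transforms in (12) gives $\overline{\hat\psi}\,\hat y=0$ almost everywhere. The transform of a nonzero $\mathcal L_2$ function supported on a half-line is the boundary value of a nonzero Hardy function, so it is nonzero almost everywhere. Hence $y=0$. Since $u$ and $S$ were arbitrary, $P=0$.

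(b) Suppose that $\Phi(P)$ contains no multiple of $\pi$. Then $W'(P)$ or $-W'(P)$ lies in a cone $\{z\mid-\operatorname{Im}z\ge c|\operatorname{Re}z|\}$ with $c>0$. By (1), $P$ or $-P$ satisfies (5), which contradicts $P\ne0$.

Conversely, a change of sign shifts the phase by $\pi$, so we may assume $\alpha\le0\le\beta$. Let $p=2\beta/\pi$ and $q=-2\alpha/\pi$. Let $P$ act on each channel by the transfer function

$$
F(s)=s^p(s+1)^{-p-q},
$$

which is bounded and analytic in the open right half-plane and real on the positive axis. For $\omega>0$, its angle is $\beta-\frac2\pi(\beta-\alpha)\arctan\omega$. Thus

$$
\langle u_a,Pu\rangle=\frac1{2\pi}\int_0^\infty F(j\omega)|\hat u(j\omega)|^2d\omega
$$

lies in the convex sector with angles $[\alpha,\beta]$. For $u(t)=e^{-\epsilon t}\cos(\omega_0t)x$ with $x\ne0$ and $\omega_0>0$, its angle tends to $\angle F(j\omega_0)$ as $\epsilon\downarrow0$. These limits are dense in $[\alpha,\beta]$, so $\Phi(P)=[\alpha,\beta]$. ∎

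### Proofs of Corollaries 1 and 2

In Corollary 1, both energies of $P_1-P_2$ vanish, so this system satisfies (5) and is zero.

In Corollary 2, Theorem 1 provides an integer $m$ with $m\pi\in\Phi(C)$. Then $\Phi(P)+m\pi$ is contained in $\Phi(P)+\Phi(C)\subset(-\pi,\pi)$, and it is the phase of $(-1)^mP$. ∎

### Proof of Proposition 1

Fix an input $u$ and $T>0$, and let $p=\Gamma_TPu$. For $w\in\mathcal L_2(T,\infty)$, the input $v=\Gamma_Tu+w$ produces an output $p+q$ with $q\in\mathcal L_2(T,\infty)$. The hypothesis gives

$$
0\le\langle Hv,p\rangle+\langle Hv,q\rangle-\epsilon\|q\|_2^2
\le\langle Hv,p\rangle+\frac1{4\epsilon}\|(I-\Gamma_T)Hv\|_2^2 .
$$

So the linear functional $w\mapsto\langle Hw,p\rangle$ is bounded below on the set where $\|(I-\Gamma_T)Hw\|_2\le1$. By symmetry, it is bounded there. The Riesz representation theorem yields $z\in\mathcal L_2(T,\infty)$ such that

$$
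\langle Hw,p-z\rangle=0,\qquad\forall w\in\mathcal L_2(T,\infty).
$$

Let $Z=J(p-z)$. Taking $w=J^{-1}W$, with $W\in\mathcal T$ supported in $(T,\infty)$, we obtain $\int\dot W^TZ\,dt=0$ from (4). Thus $Z$ is constant on $(T,\infty)$, and hence zero there. On $[0,T]$, it equals $Y:=JPu$. Integrating $|\Delta Z|^2$ over $s<T<t$ gives

$$
\int_0^T\frac{|Y(s)|^2}{T-s}\,ds\le\pi\|Z\|_{\mathcal D}^2<\infty .
$$

It follows that $\lambda^{-1}\int_{T-\lambda}^T|Y|^2ds\to0$ as $\lambda\downarrow0$, for every $T>0$. Lebesgue's differentiation theorem gives $Y=0$, so $Pu=0$. The last assertion follows from (1), applied to $P$ or $-P$. ∎

### Proof of Theorem 2

If $K=K^T$, then $HK$ is anti-self-adjoint, which proves sufficiency.

For necessity, let $Q=J(P_1-P_2)J^{-1}$. This map is causal and uniformly continuous on $\mathcal D$, and (4) gives

$$
\int_0^\infty\dot U^T\,QU\,dt=0,\qquad\forall U\in\mathcal T. \tag{13}
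$$

Its modulus of continuity

$$
M(r):=\sup\{\|QU-QV\|_{\mathcal D}\mid\|U-V\|_{\mathcal D}\le r\}
$$

tends to zero with $r$. Subdividing line segments shows that $M(r)$ is finite for every $r$. Below, equalities of signals hold almost everywhere.

**Step 1: If $U\in\mathcal T$ vanishes on an interval $(t_1,t_2)\subset(0,\infty)$, so does $QU$.**

By causality, we may assume that $U=0$ on $(t_1,\infty)$. Let $W\in\mathcal T$ be supported in $(t_1,\infty)$, and let $\epsilon>0$. Causality and (13) give

$$
\int\dot U^TQ(U+\epsilon W)\,dt=\int\dot U^TQU\,dt=0 .
$$

Applying (13) to $U+\epsilon W$ therefore gives $\int\dot W^TQ(U+\epsilon W)\,dt=0$. Letting $\epsilon\downarrow0$, we find that $QU$ is constant on $(t_1,\infty)$, and hence zero there.

**Step 2: If $U_1,U_2\in\mathcal T$ equal the same constant $x$ on an open interval $I\subset(0,\infty)$, then $QU_1=QU_2$ on $I$.**

Let $t_0\in I$ be a Lebesgue point of both $Y_i=QU_i$, and fix an integer $N\ge1$. For $0\le k<N$, put

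$$
E_k=[4k,4k+1],\qquad F_k=[4k+2,4k+3].
$$

Choose a scalar $w\in\mathcal T$ that equals $0$ on every $E_k$ and $1$ on every $F_k$. Write $w_\lambda(t)=w((t-t_0)/\lambda)$ and $E^\lambda=t_0+\lambda E$. Let $[Z]_E$ denote the mean of $Z$ over $E^\lambda$.

Suppose that a unit interval $E$ lies to the left of a unit interval $F$, both within an interval of length $d$. The Cauchy–Schwarz inequality then gives the scale-free estimate

$$
\big|[Z]_F-[Z]_E\big|^2\le\pi d^2\iint_{F^\lambda\times E^\lambda}|\Delta Z|^2. \tag{14}
$$

Set $V_i=U_i-xw_\lambda$ and $Z_i=QV_i$. For small $\lambda$, the signal $V_i$ vanishes on each $F_k^\lambda$, so $[Z_i]_{F_k}=0$ by Step 1. We claim that

$$
\lim_{\lambda\downarrow0}\,[Z_i]_{E_k}=Y_i(t_0),\qquad0\le k<N. \tag{15}
$$

For $k=0$, this holds because $Z_i=Y_i$ on $E_0^\lambda$ by causality. For the other $k$, take $\epsilon>0$ and $\eta$ as in Lemma 1(d). For small $\lambda$, the signal $V_i-x\eta$ vanishes on every $E_k^\lambda$, and so does $Q(V_i-x\eta)$. Applying (14) to $Z_i-Q(V_i-x\eta)$ gives

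$$
\big|[Z_i]_{E_k}-[Z_i]_{E_0}\big|\le4N\sqrt\pi\,M(\epsilon|x|).
$$

Since $\epsilon$ is arbitrary, (15) follows.

Now apply (14) to $Z_1-Z_2$ on the disjoint rectangles $F_k^\lambda\times E_k^\lambda$, and sum over $k$. As $V_1-V_2=U_1-U_2$, letting $\lambda\downarrow0$ yields

$$
N\,|Y_1(t_0)-Y_2(t_0)|^2\le9\pi\,M\big(\|U_1-U_2\|_{\mathcal D}\big)^2 .
$$

The right-hand side does not depend on $N$. Hence $Y_1(t_0)=Y_2(t_0)$.

**Step 3: The response to a constant is linear in that constant.**

By Step 2, each $x\in\mathbb R^n$ determines a locally square-integrable function $f_x$ on $(0,\infty)$ such that $QU=f_x$ on every interval where $U\in\mathcal T$ equals $x$. We have $f_0=0$.

Let $t_0$ be a Lebesgue point of $f_x$, $f_z$ and $f_{x+z}$, and take $w_\lambda$ and $\eta$ as above. For small $\lambda$, the signal

$$
Q(xw_\lambda+z\eta)-Q(xw_\lambda)
$$

equals $f_z$ on $E_0^\lambda$ and $f_{x+z}-f_x$ on $F_0^\lambda$. Its norm is at most $M(\epsilon|z|)$. Apply (14), and let first $\lambda\downarrow0$ and then $\epsilon\downarrow0$. This gives $f_{x+z}=f_x+f_z$.

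On a compact interval $I\subset(0,\infty)$, we have $f_x=Q(x\zeta)$ for any scalar $\zeta\in\mathcal T$ that equals $1$ on $I$. So the additive map $x\mapsto f_x$ is continuous into $\mathcal L_2(I)$, and is therefore linear. Thus $f_x(t)=K(t)x$ for a locally square-integrable matrix function $K$.

**Step 4: $QU=KU$ for all $U\in\mathcal T$.**

Let $\rho$ be smooth and nondecreasing, with $\rho(t+1)=\rho(t)+1$ and $\rho=0$ on $[0,1/2]$. Define $U_m(t)=U(\rho(mt)/m)$. These signals belong to $\mathcal T$, have uniformly bounded supports and derivatives, and converge uniformly to $U$. By (9),

$$
\|U_m-U\|_{\mathcal D}^2\le\|U_m-U\|_2\,\|\dot U_m-\dot U\|_2\to0 .
$$

The signal $U_m$ is constant on each interval of $\Omega_m=\bigcup_k[k/m,(k+\tfrac12)/m]$, so $QU_m=KU_m$ on $\Omega_m$. The indicators of $\Omega_m$ converge weak-$*$ to $1/2$. For every compact interval $I\subset(0,\infty)$, it follows that

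$$
\frac12\int_I|QU-KU|\,dt=\lim_{m\to\infty}\int_{I\cap\Omega_m}|QU_m-KU_m|\,dt=0 .
$$

**Step 5: $K$ is constant and symmetric.**

We can now polarize (13):

$$
\int\big(\dot W^TKU+\dot U^TKW\big)\,dt=0,\qquad\forall U,W\in\mathcal T .
$$

Taking $U$ constant near the support of $W$ shows that $K$ has zero distributional derivative. Integration by parts then gives $\int\dot W^T(K-K^T)U\,dt=0$, so $K=K^T$. By density and continuity, $Q=K$ on $\mathcal D$. Hence $P_1-P_2=K$. ∎

### Proof of Corollary 3

If the spread is zero, Theorem 1 shows that the phase is a single multiple of $\pi$. The reactive energy then vanishes, and Theorem 2 gives $P=K=K^T$. The real energy $\langle u,Ku\rangle$ does not change sign, so $K$ is semi-definite. The converse follows from (1). ∎

### Proof of Proposition 2

Condition 1 and (3) give

$$
\|QU\|_{\mathcal D}\le(b+2\mu)\|U\|_{\mathcal D},\qquad
\langle U,QU\rangle_{\mathcal D}\ge(a-2\mu)\|U\|_{\mathcal D}^2 .
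$$

Since $J$ is unitary, these are the two asserted bounds.

Let $U_m\to U$ in $\mathcal D$. By condition 2, every subsequence has a further subsequence along which $\Delta(QU_m)\to\Delta(QU)$ almost everywhere. These functions are dominated by $b|\Delta U_m|+\mu RU_m$, which converges in $\mathcal L_2$ by (3). The generalized dominated convergence theorem gives $QU_m\to QU$ in $\mathcal D$. So $P$ is continuous.

By condition 3 and (4), the reactive energy vanishes on the dense set $J^{-1}\mathcal T$, and hence everywhere. The real energy is positive for $u\ne0$. Therefore $\Phi(P)=\{0\}$. ∎

### Proof of Theorem 3

**Step 1: The system (8) has zero phase.**

Since $G$ is a causal contraction, $0\le\nu<1$. So $\kappa$ is continuous with values in $[a,b]$. The equations for $k_\pm$ are linear with bounded measurable coefficients. Their solutions depend causally on $u$ and satisfy

$$
a\le k_\pm\le b,\qquad|\dot k_\pm(t)|\le\mu/t,\qquad\mu:=a/4 .
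$$

Write $(QU)(t)=h(t,U(t))$, where $h(t,x)=k_+(t)x^+-k_-(t)x^-$. The difference quotients of $h$ in $x$ lie in $[a,b]$, and

$$
|h(t,x)-h(s,x)|\le\mu|x|\log(t/s),\qquad0<s<t .
$$

Adding and subtracting $h(t,U(s))$ verifies condition 1 of Proposition 2.

If $u_m\to u$ in $\mathcal L_2$, the corresponding functions $\kappa$ converge uniformly, and the functions $\min\{U^\mp,1\}$ converge locally in $\mathcal L_2$. By variation of constants, the solutions $k_\pm$ converge locally uniformly. This gives condition 2.

Finally, $\dot k_+U^+=\dot k_-U^-=0$. For $U\in\mathcal T$, we therefore have

$$
\dot U\,QU=\frac12\frac d{dt}\Big[k_+(U^+)^2+k_-(U^-)^2\Big],
$$

which gives condition 3.

Hence $P$ is continuous and stable, with $\Phi(P)=\{0\}$ and $\langle u,Pu\rangle\ge\frac a2\|u\|_2^2$. In particular, (2) holds with $\gamma=0$.

**Step 2: The steady-state gain is $g(\omega)$.**

Let $u(t)=A\sin(\omega t+\varphi)$ with $A\neq0$, the case $A=0$ being trivial. As $t\to\infty$, we have $\nu(t)\to1/(1+\omega^2)$, so $\kappa(t)\to g(\omega)$. The Fresnel integral gives

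$$
U(t)=A\omega^{-1/2}\sin(\omega t+\varphi-\pi/4)+o(1).
$$

Both integrals $\int_0^\infty\min\{U^\mp,1\}(1+t)^{-1}dt$ thus diverge. By (8), the errors $d_\pm=k_\pm-g(\omega)$ tend to zero, and so do $t\dot d_\pm(t)$.

Given $\epsilon>0$, choose $T_0$ such that $|d_\pm|\le\epsilon$ and $|t\dot d_\pm|\le\epsilon$ for almost all $t\ge T_0$. Put $e_\pm(t)=d_\pm(\max\{t,T_0\})$ and $U_T=J\Gamma_Tu$. For $T\ge T_0$, the signal $J(Pu-g(\omega)u)$ coincides on $[0,T]$ with $X+Z_T$, where

$$
\begin{aligned}
X&=(d_+-e_+)U_{T_0}^+-(d_--e_-)U_{T_0}^-,\\
Z_T&=e_+U_T^+-e_-U_T^- .
\end{aligned}
$$

The splitting used in Step 1 shows that $X\in\mathcal D$ and that $|\Delta Z_T|\le\epsilon|\Delta U_T|+\epsilon RU_T$. By (3) and Lemma 1(b),

$$
\|\Gamma_T(Pu-g(\omega)u)\|_2\le\|X\|_{\mathcal D}+3\epsilon\|\Gamma_Tu\|_2\le\|X\|_{\mathcal D}+3\epsilon|A|\sqrt T .
$$

The signal $X$ does not depend on $T$, and $\epsilon$ is arbitrary. This proves (7). ∎
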